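\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\numberwithin{equation}{section}
\def\Om{\Omega}\def\Si{\Sigma}\def\ka{\kappa}\def\la{\lambda}\def\ep{\varepsilon}
\def\bT{{\boldsymbol\Theta}}\def\bO{{\boldsymbol\Omega}}\def\bS{{\boldsymbol\Sigma}}\def\bD{{\boldsymbol\Delta}}
\def\bA{{\bf A}}\def\bB{{\bf B}}\def\bY{{\bf Y}}\def\bZ{{\bf Z}}\def\bU{{\bf U}}
\def\cA{{\cal A}}\def\cD{{\cal D}}\def\cG{{\cal G}}\def\cH{{\cal H}}\def\cI{{\cal I}}\def\cK{{\cal K}}\def\cU{{\cal U}}
\def\E{{\mathbb E}}\def\row{{\rm row}}\def\inv{{\rm inv}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.} }
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\bf\Large Recovering Microbial Networks from Data with Structural Zeros:\\ Only Interacting Taxa Need to Co-occur}
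\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Guarantees for estimating a sparse precision matrix from data with structural zeros assume that every pair of the $d$ taxa is seen together. This fails as soon as two taxa exclude each other. We assume only that each \emph{interacting} pair is seen together $N$ times, and allow the zeros to be otherwise arbitrary. If the eigenvalues are bounded and the interactions have strength at least $\alpha$, a polynomial time estimator recovers the network exactly once $N\gtrsim(\alpha^{-2}+\log d)\log d$, with entrywise error $\sqrt{\log d/N}$. No incoherence condition is needed, and $N\gtrsim\alpha^{-2}\log d$ is necessary even for complete data. The result extends to compositional data with no reference taxon. If weak interactions are allowed, the problem changes character. Excluding a single competitor per taxon then raises the sample size for bounded degree networks from $\log d$ to $d^{1/2-\ep}$, and the exponent $1/2$ is sharp. The main tool is a bias correction of growing order, which runs iterative thresholding over an algebra whose unit is a sum of elements of square zero.
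\end{abstract}
\noindent{\bf Keywords:} Microbiome data, Structural zeros, Graphical models, Bias reduction, Minimax rates.

\section{Introduction}

A central aim of microbiome studies is to learn which taxa interact. For Gaussian log abundances with covariance matrix $\Si$, the interaction network is the support of $\Om=\Si^{-1}$. Kaul, Davidov and Peddada (2016) formulated this problem for specimens from which some taxa are biologically absent. They obtained the entrywise rate $\sqrt{\log d/n}$ from $n$ specimens under their condition (A1), by which every pair of taxa is jointly present with probability bounded away from zero.

The causes of structural zeros, such as diet, habitat and competition, also produce pairs that are never jointly present. In their data analysis Kaul et al.\ assign covariance zero to any such pair, a step outside their theory. Some co-occurrence is unavoidable, since an isolated edge between two taxa that never meet leaves no trace in the data. The natural requirement is therefore that the \emph{edges} co-occur. We ask whether this is enough when $d$ far exceeds $n$.

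Earlier work falls into two groups. The first plugs a pairwise covariance estimate into a method for complete data [Kolar and Xing, 2012, Loh and Wainwright, 2012, Park, Wang and Lim, 2020]. Its guarantees depend on the rarest of all pairs. Zheng and Allen (2022) localize this dependence, but each neighbour of a node must still be seen with every other variable. For compositional data, Zhang, Wang and Lin (2023) treat structural zeros by inverse probability weighting, which also needs all pairs.

The second group permits unobserved pairs. Vinci, Dasarathy and Allen (2019), building on Dempster (1972), show that $\Om$ is identified when its edges are observed. They also study edges at unobserved pairs, which we do not. Their finite sample theory follows Ravikumar et al.\ (2011), an approach that rests on incoherence and on $\ell_\infty$ stability of the inverse Fisher information. Under eigenvalue bounds alone one can fall back on the Frobenius analysis of Rothman et al.\ (2008), but this needs more than $d$ specimens. Keret, Taeb and Shojaie (2026) use integer programming to recover an equivalence class of graphs under faithfulness.

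We show that co-occurrence of the edges is enough when the edges are of detectable size (Theorems \ref{main} and \ref{comp}). Without that proviso about $\sqrt d$ specimens are necessary and sufficient (Theorems \ref{lower} and \ref{upper}). The positive result is out of reach of the usual strategy of arguing deterministically from an entrywise bound on the covariance estimate: any such argument needs nearly $d$ specimens (Proposition \ref{barrier}). All proofs are in the Appendix.

\section{Notations and Framework}

We write $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the entrywise maximum, spectral and Frobenius norms. For a symmetric set $U$ of index pairs, $V_U$ is the space of symmetric matrices supported on $U$, and $P_U$ is the orthogonal projection onto it. Norms of linear maps between matrix spaces refer to $\|\cdot\|_F$. We assume $d\ge3$. Unless stated otherwise, the positive constants $c,C$ depend only on the number $\ka$ below.

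Specimen $i$ contains the taxa in $A_i\subseteq\{1,\dots,d\}$. As in Kaul et al.\ (2016), given these sets the observations are independent and
\begin{equation}\label{model}
X_{i,A_i}\sim{\cal N}(\mu_{A_i},\Si_{A_iA_i}),\qquad1\le i\le n,
\end{equation}
with $\mu$ unknown. We condition on the $A_i$ throughout. They are arbitrary and may all be different. For a given $N\ge1$ put
\[
O=\big\{(j,k):\ j,k\in A_i\text{ for at least $N$ indices }i\big\},\qquad E=\{(j,k):\omega_{jk}\ne0\}.
\]
The set $O$ is known. The set $E$, which contains the diagonal, is not.
\begin{description}
\item[(B1)] $E\subseteq O$.
\item[(B2)] $\Om\in\cU(s,\ka)$, the class of symmetric matrices with eigenvalues in $[1/\ka,\ka]$ and at most $s$ nonzero entries in each row.
\end{description}
Suppose the patterns are random and (A1) holds with constant $\delta_{\min}$ merely for the pairs in $E$. Then Chernoff's inequality gives (B1) with $N=n\delta_{\min}/2$, with probability at least $1-d^2e^{-n\delta_{\min}/8}$.

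Let $\alpha=\min_{(j,k)\in E}|\omega_{jk}|$. The rows of $\Om$ have length at most $\ka$, so we may always take $s\le\ka^2/\alpha^2$.

\section{Estimation of the Precision Matrix}

Put $K=\lceil\log d\rceil$ and $m=10K$. Assign the specimens independently and uniformly to $m$ batches. For $(j,k)\in O$, let $S^{(b)}_{jk}$ be the usual unbiased sample covariance over the specimens of batch $b$ that contain both taxa. It is set to zero if there are fewer than two such specimens, or if $(j,k)\notin O$.

The obstacle is bias. Under (B1) the map $P_O\Si\mapsto\Om$ is Lipschitz in the Frobenius norm, so terms linear in the sampling noise are harmless. Quadratic terms, however, have mean of order $1/N$ in each of $d$ places, and the map can focus almost all of this onto one entry. Higher order terms cause the same trouble. We would like to average the batches with weights satisfying $\sum_bw_b=1$ and $w_b^2=0$, because every term that uses a batch twice would then vanish. No commutative associative algebra has such weights. The key lemma provides them up to order $K$, with constants independent of $K$.

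\begin{lem}\label{alg}
There is a Euclidean space $(\cH,|\cdot|)$ of dimension at most $2^m$, with a commutative bilinear product $*$ and elements $w_J$ indexed by $J\subseteq\{1,\dots,m\}$, $|J|\le K$, such that:
\begin{itemize}
\item[(i)] $w_\emptyset=1$ is a unit, $|1|=1$, and $\sum_bw_b=1$, where $w_b=w_{\{b\}}$;
\item[(ii)] if $|I|+|J|\le K$, then $w_I*w_J$ equals $w_{I\cup J}$ when $I\cap J=\emptyset$, and $0$ otherwise;
\item[(iii)] the product has norm at most $6$ as a map from the Hilbert tensor product $\cH\otimes\cH$ to $\cH$;
\item[(iv)] for $1\le k\le K$ and real $a_J$, $\ \big|\sum_{|J|=k}a_Jw_J\big|\le\frac{8^k}{k!}\big(\avg_{|J|=k}a_J^2\big)^{1/2}$.
\end{itemize}
It can be constructed in $2^{O(m)}$ operations.
\end{lem}

Estimating Taylor terms by products of independent batches is an established way to reduce bias [see Koltchinskii and Li, 2023, and Chang and Kuchibhotla, 2026, for recent versions]. Those methods expand around a consistent pilot estimator, and here a pilot is exactly what is lacking. The identity $\sum_bw_b=1$ makes one unnecessary. The use of square-zero variables to isolate multilinear terms comes from algebraic algorithms [Koutis, 2008].

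\subsection{Recovery of the Network}

Bold letters denote matrices with entries in $\cH$, multiplied using $*$. Real matrices are included among them through the unit. In an orthonormal basis of $\cH$ that begins with $1$, a matrix $\bA$ has real coordinate matrices $A_0,\dots,A_p$. We call $A_0$ its scalar part, and set
\[
\|\bA\|_\infty=\max_{j,k}|\bA_{jk}|,\qquad\|\bA\|_F^2=\sum_a\|A_a\|_F^2,\qquad
\|\bA\|_\row=\big\|[A_0\cdots A_p]\big\|_2=\sup_{\|v\|=1}\|v^T\bA\|_F.
\]
Let $\eta=1/(4\ka^2)$ and $\gamma=\eta^2/4$, and let $\tau_0$ be a small constant. Let $\cD$ be the set of symmetric $\bT$ such that $\Theta_0$ has spectrum in $[1/(2\ka),2\ka]$ and $\|\bT-\Theta_0\|_\row\le\tau_0$. We use three operations.

\emph{Inversion.} For $\bT\in\cD$, $\inv(\bT)$ is the solution $\bY$ of the linear system $\bT*\bY=I$. It exists and is unique by Lemma \ref{contr}.

\emph{Retraction.} For symmetric $\bT$, obtain $\Pi\bT\in\cD$ as follows. Clip the eigenvalues of $\Theta_0$ to $[1/(2\ka),2\ka]$. Cap at $\tau_0$ the singular values of $[\Theta_1\cdots\Theta_p]$. Do the same with the resulting blocks stacked vertically, and then symmetrize each block.

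\emph{Thresholding.} The map $\psi$ acts on each entry $x\in\cH$ by
\[
\psi(x)=x\min\big\{1,(1+\gamma)(1-\la/|x|)_+\big\}.
\]
This is the firm threshold of Gao and Bruce (1997). That such nonconvex rules can replace incoherence conditions is known for complete data [Loh and Wainwright, 2017].

With $\bZ=\sum_bw_bS^{(b)}$, define
\begin{equation}\label{iter}
\cG(\bT)=P_O\big[\Pi\bT+\eta\{\inv(\Pi\bT)-\bZ\}\big],\qquad\bT^{0}=I,\quad\bT^{l+1}=\psi(\cG(\bT^l)).
\end{equation}
The estimator $\hat\Om$ is the scalar part of $\bT^{L}$, where $L=\lceil\gamma^{-1}\log(dN)\rceil+1$. Over the real numbers, (\ref{iter}) would be thresholded gradient ascent on the Gaussian likelihood.

\begin{thm}\label{main}
There are constants $C_1,C_2,C_3$, depending only on $\ka$, with the following property. Assume (\ref{model}), (B1) and (B2), and put $r=\sqrt{\log d/N}$. If $N\ge C_2\log^2d$ and $C_1r\le\la\le\alpha/C_2$, then with probability at least $1-1/d$,
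\[
{\rm sign}(\hat\omega_{jk})={\rm sign}(\omega_{jk})\ \text{ for all }j,k,\qquad\text{and}\qquad\|\hat\Om-\Om\|_\infty\le C_3r .
\]
On this event also $\|\hat\Om-\Om\|_2\le C_3sr$ and $d^{-1}\|\hat\Om-\Om\|_F^2\le C_3^2sr^2$.
\end{thm}

The choice $\la=C_1r$ needs neither $s$ nor $\alpha$. It succeeds once
\[
N\ge C(\alpha^{-2}+\log d)\log d .
\]
Even with complete data, where $N=n$, recovery requires $N\ge c\alpha^{-2}\log d$ [Wang, Wainwright and Ramchandran, 2010]. For $\ka\ge2$ and $\alpha\le1/2$ this follows from Fano's inequality for graphs with one edge. The theorem is therefore optimal when $\alpha^{-2}\ge\log d$. For larger $\alpha$ it is within a factor $\log d$ of optimal, and we leave that factor open.

The cost is $O(nd^2)+2^{O(m)}d^3L$ operations, which is polynomial. The proof uses only $K\asymp\log d$, so the factor $2^{O(m)}$ can be reduced to any positive power of $d$ at the price of larger constants. We have not tuned the constants for practical use.

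\subsection{Compositional Data without a Reference Taxon}

Kaul et al.\ (2016) take $X_i$ to be log ratios against a taxon present in every specimen. Such a taxon need not exist, and the network depends on which one is chosen. Suppose instead that (\ref{model}) describes the log \emph{absolute} abundances. We observe only $X_{ij}+c_i$, $j\in A_i$, where the unknown $c_i$ may depend on the data in any way.

Pair the specimens, using only their patterns, and put $A_i'=A_{2i-1}\cap A_{2i}$. Keep the pairs with $|A_i'|\ge R$. Restrict the difference of the two observed vectors to $A'_i$, subtract the average of its coordinates, and divide by $\sqrt2$. The result $X_i'$ involves neither $\mu$ nor the $c_i$.

\begin{thm}\label{comp}
Define $O$ and $\hat\Om$ from the data $(A_i',X_i')$. Then Theorem \ref{main} holds for the precision matrix of the log absolute abundances, with
\[
r=\sqrt{\frac{\log d}{N}}+\sqrt{\frac{sn}{NR}} .
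\]
\end{thm}
When $N\asymp n$ and $R\asymp d$, the second term is of order $\sqrt{s/d}$. Errors of this kind, which shrink as the dimension grows, were found by Cao, Lin and Li (2019) and Zhang, Wang and Lin (2023). Theorem \ref{comp} shows that this benefit persists when many pairs never meet.

\section{The Cost of Weak Interactions}

When all pairs co-occur, weak edges do no harm. For fixed $s$ and $\ka$, the estimator of Cai, Liu and Luo (2011) used by Kaul et al.\ has entrywise error $O(\sqrt{\log d/n})$ on all of $\cU(s,\ka)$. This breaks down if each taxon has just one competitor, even when competitors are known not to be adjacent.

\begin{thm}\label{lower}
For every $\ep\in(0,1/2)$ there are $s,\ka,c,d_0$ such that the following holds for $d\ge d_0$ and all $n$. If no $A_i$ contains both members of any pair $\{2j-1,2j\}$, then
\[
\inf_{\tilde\Om}\sup_\Om P\Big(\|\tilde\Om-\Om\|_\infty\ge\min\big\{1,\,c\,d^{1/2-\ep}/n\big\}\Big)\ge\frac13 .
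\]
The infimum is over all estimators, and the supremum is over $\Om\in\cU(s,\ka)$ with $\omega_{2j-1,2j}=0$ for all $j$.
\end{thm}

For example, let each specimen contain one randomly chosen member of each pair. If $n\ge C\log d$, then with high probability all other pairs co-occur at least $n/8$ times, so every matrix in the supremum satisfies (B1) with $N=n/8$. Yet for $n\le cd^{1/2-\ep}$ the proof exhibits a specified edge of strength at least one whose sign cannot be determined. The exponent cannot be increased.

\begin{thm}\label{upper}
Under (\ref{model}), (B1) and (B2), a polynomial time estimator that uses $s$ and $\ka$ satisfies, with probability at least $1-1/d$,
\[
\|\tilde\Om-\Om\|_\infty\le C\sqrt{\frac{\log d}N}+Cs^C\,\frac{\sqrt d\,\log^2(dN)}{N}.
\]
\end{thm}

The last result explains why Theorem \ref{main} needs more than an entrywise bound on the sample covariances.

\begin{prop}\label{barrier}
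For every $\ep\in(0,1/2)$ there are $s,\ka,C$ such that, for all large $d$, there exist a symmetric set $O$ omitting at most $C$ pairs per row and matrices $\Om^+,\Om^-\in\cU(s,\ka)\cap V_O$ with the following properties. Both have $\alpha\ge1$, their supports differ, and their inverses satisfy $\|P_O(\Si^+-\Si^-)\|_\infty\le Cd^{-1/2+\ep}$.
\end{prop}
Thus knowing $P_O\Si$ to accuracy $N^{-1/2}$ in each entry need not determine the network unless $N\gtrsim d^{1-2\ep}$. Theorem \ref{main} recovers the same networks when $N\asymp\log^2d$.

\section{Appendix}

We use Gaussian concentration for Lipschitz functions and the following two published inequalities.

\begin{lem}\label{known}
(a) [Hanson--Wright; Rudelson and Vershynin, 2013] If $x$ is centered Gaussian with covariance at most $\ka I$, then
\[
P(|x^TMx-\E x^TMx|>t)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|_2\}\big).
\]
(b) [Bandeira and van Handel, 2016] Let $W$ be a symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal. If the variances are at most one and at most $s$ of them are nonzero in each row, then $\E\|W\|_2\le C\sqrt{s+\log d}$.
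\end{lem}

\pf{Lemma \ref{alg}}
Let $\cA=\mathbb R[w_1,\dots,w_m]/(w_1^2,\dots,w_m^2)$, with monomials $w_J$ and homogeneous parts $\cA_k$. Give it the norm
\[
\Big\|\sum_Ja_Jw_J\Big\|^2=\sum_k\frac{v_k}{k!\,m^k}\sum_{|J|=k}a_J^2,\qquad v_k=(k+1)^28^k .
\]
A set of size $k+l$ splits into parts of sizes $k$ and $l$ in $\binom{k+l}k$ ways. By Cauchy--Schwarz, multiplication $\cA_k\otimes\cA_l\to\cA_{k+l}$ therefore has squared norm at most $v_{k+l}/(v_kv_l)$. A second application bounds the squared norm of multiplication on $\cA\otimes\cA$ by
\begin{equation}\label{seven}
\max_p\sum_{k+l=p}\frac{v_p}{v_kv_l}\le\max_p\sum_{k+l=p}\Big(\frac1{k+1}+\frac1{l+1}\Big)^2<7 .
\end{equation}

Put $u=\sum_bw_b$ and $\cI_M=(u-1)\cA_{\le M-1}$, and let $\|x\|_{(M)}$ be the distance from $x$ to $\cI_M$. We claim that
\begin{equation}\label{quot}
\|x\|_{(2K)}^2\le2\|x\|_{(4K)}^2\quad(x\in\cA_{\le K}),\qquad\tfrac12\le\|1\|_{(4K)}^2\le1 .
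\end{equation}

We use the classical harmonic decomposition of multilinear polynomials [see Filmus, 2016]. Let $\partial w_J=\sum_{b\in J}w_{J\setminus b}$ and $\cK_j=\cA_j\cap\ker\partial$. For the unweighted inner product, $\partial$ is the adjoint of multiplication by $u$, and $\partial u-u\partial=m-2k$ on $\cA_k$. Hence
\[
\partial u^ih=i(m-2j-i+1)u^{i-1}h,\qquad h\in\cK_j .
\]
It follows that $\cA_k=\bigoplus_{j\le k}u^{k-j}\cK_j$ orthogonally for $k\le4K$. It also follows that $\|u^ih\|^2=\|h\|^2/p_{ji}$ on $\cK_j$, where $p_{j0}=1$ and
\[
\frac{p_{ji}}{p_{j,i-1}}=\frac{v_{i+j-1}}{v_{i+j}}\cdot\frac{i+j}{i}\cdot\frac m{m-2j-i+1}.
\]
If $j\le K$, $i\ge\max(j,1)$ and $i+j\le4K$, this ratio is at most $\frac18\cdot2\cdot2=\frac12$.

Let $M\le4K$, and write $x\in\cA_{\le M}$ as $\sum u^ih_{ji}$ with $h_{ji}\in\cK_j$. Then $x\in\cI_M$ exactly when $h_j=\sum_ih_{ji}$ vanishes for every $j$. Minimizing the norm with the $h_j$ fixed gives
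\[
\|x\|_{(M)}^2=\sum_j\|h_j\|^2\Big/\sum_{i\le M-j}p_{ji}.
\]
For $x\in\cA_{\le K}$ only $j\le K$ occurs, and then $\sum_{2K-j<i\le4K-j}p_{ji}\le p_{j,2K-j}$. Also $1\le\sum_{i\le4K}p_{0i}\le2$. This proves (\ref{quot}).

Let $\cH$ be the image of $\cA_{\le K}$ in the Euclidean quotient $\cA_{\le4K}/\cI_{4K}$. For $x\in\cA_{\le K}$, let $\tilde x\in\cA_{\le2K}$ be its projection on $\cI_{2K}^\perp$. By (\ref{quot}), $[x]\mapsto\tilde x$ is a well defined linear map on $\cH$ of norm at most $\sqrt2$. Define $[x]*[y]$ as the orthogonal projection of $[\tilde x\tilde y]$ on $\cH$. By (\ref{seven}) this product has norm at most $2\sqrt7<6$.

Since $\tilde x\tilde y-xy\in\cI_{4K}$, we have $[x]*[y]=[xy]$ whenever $\deg x+\deg y\le K$. Together with $[u]=[1]$, this gives the identities in (i) and (ii). Finally, multiply the norm by the factor in $[1,\sqrt2]$ that makes $|1|=1$. This preserves (iii). Property (iv) follows from $2v_k\le64^k$ and $\binom mk\le m^k/k!$.\qed

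The proofs of Theorems \ref{main} and \ref{comp} rest on three further lemmas. The first is deterministic.

\begin{lem}\label{contr}
If $\tau_0$ is small enough, then for $\bT\in\cD$ the map $\bY\mapsto\bT*\bY$ has an inverse of norm at most $C$. Moreover $\cG$ is $(1-2\gamma)$-Lipschitz and $\psi\circ\cG$ is $(1-\gamma)$-Lipschitz in the Frobenius norm.
\end{lem}

\pf{Lemma \ref{contr}}
Applying (iii) to each entry gives $\|\bA*\bB\|_F^2\le36\sum_{a,a'}\|A_aB_{a'}\|_F^2$, also for rectangular matrices. Hence
\begin{equation}\label{prod}
\begin{gathered}
\|\bA*\bB\|_F\le6\min\{\|\bA^T\|_\row\|\bB\|_F,\ \|\bA\|_F\|\bB\|_\row\},\\
\|\bA*\bB\|_\row\le6\|\bA\|_\row\|\bB\|_\row ,
\end{gathered}
\end{equation}
where the second line is the first applied to $v^T\bA$.

Write $\bT*\bY=\Theta_0\bY+(\bT-\Theta_0)*\bY$. By (\ref{prod}) and a Neumann series, this map is invertible. Its inverse is within $C\tau_0$ of left multiplication by $\Theta_0^{-1}$, as an operator for either norm. In particular $\|\inv(\bT)-\Theta_0^{-1}\|_\row\le C\tau_0$.

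For $\bT,\bT'\in\cD$ and $\bD=\bT-\bT'$, we have $\bT*\{\inv(\bT)-\inv(\bT')\}=-\bD*\inv(\bT')$. Therefore
\[
\big\|\inv(\bT)-\inv(\bT')+\Theta_0^{-1}\bD(\Theta_0')^{-1}\big\|_F\le C\tau_0\|\bD\|_F .
\]
The operator $\bD\mapsto\Theta_0^{-1}\bD(\Theta_0')^{-1}$ is self-adjoint with spectrum in $[\eta,1/\eta]$. So $\bT\mapsto\bT+\eta\,\inv(\bT)$ has Lipschitz constant at most $1-\eta^2+C\tau_0\le1-2\gamma$ on $\cD$.

Each step of $\Pi$ is a metric projection onto a convex set containing $\cD$. Thus $\Pi$ is nonexpansive and fixes $\cD$. The second capping multiplies all blocks on the right by one contraction, so it preserves the bound achieved by the first. After it, the nonscalar part and its transpose both have row norm at most $\tau_0$. Hence $\Pi$ maps into $\cD$. Finally, $P_O$ is nonexpansive and $\psi$ is $(1+\gamma)$-Lipschitz.\qed

\begin{lem}\label{noise}
Consider a batch in which each pair in $O$ occurs at least $\nu+1$ times. Suppose its observations are jointly Gaussian with covariance at most $\ka I$, and that their means depend only on the taxon. Let $S$ be its covariance estimate and $\zeta=S-\E S$.
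\begin{itemize}
\item[(a)] If $B\in V_O$ and $\|B\|_F\le1$, then $P(|\langle B,\zeta\rangle|>t)\le2\exp(-c\nu\min\{t^2,t\})$.
\item[(b)] If $\Lambda:V_E\to V_E$ is linear, $t\ge\log d$ and $\nu\ge s+t$, then with probability at least $1-e^{-t}$,
\[
\|\Lambda P_E\zeta\|_2\le C\|\Lambda\|\sqrt{(s+t)/\nu}.
\]
\end{itemize}
\end{lem}

\pf{Lemma \ref{noise}}
Let $x_j$ be the vector of observations of taxon $j$ minus their expectation, with zeros where the taxon is absent. Then $S_{jk}=x_j^TQ_{jk}x_k$, where $Q_{jk}$ is an orthogonal projection of rank at least $\nu$, divided by its rank. So $\|Q_{jk}\|_2\le1/\nu$ and $\|Q_{jk}\|_F^2\le1/\nu$. The block matrix $[B_{jk}Q_{jk}]$ obeys the same two bounds, and Lemma \ref{known}(a) gives (a).

For (b), assume $\|\Lambda\|=1$. Let $y$ be an independent copy of $x$, and put $q(x,y)=P_E[y_j^TQ_{jk}x_k]_{j,k}$, a symmetric bilinear form. The difference $q(x,x)-q(y,y)=q(x+y,x-y)$ has the law of $2q(x,y)$. By Jensen's inequality,
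\[
\E\|\Lambda P_E\zeta\|_2^t\le2^t\,\E\|\Lambda q(x,y)\|_2^t .
\]

Let $T_j$ have columns $Q_{jk}x_k$, $(j,k)\in E$, and put $v=\max_j\|T_j\|_2$. Then $\|q(x,y)\|_F\le v\|y\|$. Given $x$, the matrix $\Lambda q(x,y)$ is therefore Gaussian in $V_E$ with covariance at most $\ka v^2$ times the identity. Adding an independent Gaussian to make the covariance equal to this bound can only increase the moments. So
\[
\E\|\Lambda q(x,y)\|_2^t\le\ka^{t/2}\,\E v^t\ \E\|W\|_2^t,
\]
where $W$ is standard Gaussian in $V_E$. Lemma \ref{known}(b) and concentration give $(\E\|W\|_2^t)^{1/t}\le C\sqrt{s+t}$.

For a unit vector $a$, the linear map $x\mapsto T_ja=\sum_ka_kQ_{jk}x_k$ has Frobenius norm at most $\nu^{-1/2}$ and spectral norm at most $1/\nu$. Hence
\[
P\big(\|T_ja\|>\sqrt\ka(\nu^{-1/2}+z/\nu)\big)\le e^{-z^2/2}.
\]
A union bound over $j$ and over $\frac12$-nets of size $5^s$ gives $(\E v^t)^{1/t}\le C(\nu^{-1/2}+\sqrt{s+t}/\nu)\le C\nu^{-1/2}$. Markov's inequality completes the proof.\qed

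The next lemma constructs, for the analysis only, a solution of the likelihood equations over $\cH$ that is close to the truth in every entry.

\begin{lem}\label{oracle}
Let $\zeta_1,\dots,\zeta_m$ come from independent batches as in Lemma \ref{noise}, and let $\nu\ge C(s+\log d)$ with $C$ large. With probability at least $1-d^{-2}$ there are symmetric $\bO^*\in\cD$ and $\bS^*$, with $\bO^*$ supported on $E$, such that
\begin{gather}
P_E\bS^*=P_E\Big(\Si+\sum_bw_b\zeta_b\Big),\qquad\|\inv(\bO^*)-\bS^*\|_F\le C\nu^{-1/2},\label{or1}\\
\|\bO^*-\Om\|_\infty+\|\bS^*-\Si\|_\infty+\Big\|\sum_bw_b\zeta_b\Big\|_\infty\le C\nu^{-1/2}.\label{or2}
\end{gather}
\end{lem}

\pf{Lemma \ref{oracle}}
\emph{Step 1: the expansion.} The operator $Hz=P_E(\Si z\Si)$ on $V_E$ satisfies $\|H^{-1}\|\le\ka^2$. By the inverse function theorem there is a smooth $V_E$-valued function $F$ near $0\in V_E$ such that $F(0)=\Om$ and the matrix $G(z)=F(z)^{-1}$ satisfies $P_EG(z)=P_E\Si+z$. We use only derivatives at $0$, so the size of the neighbourhood is irrelevant.

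For $|J|=k$, let $\zeta_J$ stand for the list $(P_E\zeta_b)_{b\in J}$, and define
\begin{align*}
\Om_J&=F^{(k)}(0)[\zeta_J],&\Lambda_Jz&=F^{(k+1)}(0)[\zeta_J,z],\\
\Si_J&=G^{(k)}(0)[\zeta_J],&M_Jz&=G^{(k+1)}(0)[\zeta_J,z].
\end{align*}
Differentiating $FG=I$ and $G'[z]=-GF'[z]G$ gives
\begin{equation}\label{leib}
\sum_{J_1\sqcup J_2=J}\Om_{J_1}\Si_{J_2}=0\quad(J\ne\emptyset),\qquad
M_Jz=-\sum_{J_1\sqcup J_2\sqcup J_3=J}\Si_{J_1}(\Lambda_{J_2}z)\Si_{J_3}.
\end{equation}
Also $P_EM_\emptyset$ is the identity, and $P_EM_J=0$ for $J\ne\emptyset$. Put
\[
\bO_k=\sum_{|J|=k}w_J\Om_J,\quad\bS_k=\sum_{|J|=k}w_J\Si_J,\quad\bO^*=\sum_{k=0}^K\bO_k,\quad\bS^*=\sum_{k=0}^K\bS_k .
\]
The identity in (\ref{or1}) is immediate.

\emph{Step 2: spectral norms.} For $b=\max J$ we have $\Om_J=\Lambda_{J\setminus b}P_E\zeta_b$, and $\Lambda_{J\setminus b}$ depends only on earlier batches. Apply Lemma \ref{noise}(b) conditionally, with $t=m+10\log d$. Outside an event of probability $2^me^{-t}\le d^{-10}$,
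\[
\|\Om_J\|_2\le\tau\|\Lambda_{J\setminus b}\|\quad\text{for all }1\le|J|\le K,\qquad\tau=C\sqrt{(s+t)/\nu}.
\]
By the hypothesis on $\nu$, we may take $\tau$ to be smaller than any given constant.

Let $a_k,g_k,\ell_k,h_k$ be the maxima over $|J|=k$ of $\|\Om_J\|_2,\|\Si_J\|_2,\|\Lambda_J\|,\|M_J\|$, each divided by $k!$. Then $g_0\le\ka$ and $\ell_0\le\ka^2$. Solve the first identity in (\ref{leib}) for $\Si_J$. Apply $P_E$ to the second and solve for $\Lambda_J$. For $1\le k\le K$ this yields
\[
a_k\le\tau\ell_{k-1},\qquad g_k\le\ka\sum_{i=1}^ka_ig_{k-i},\qquad\ell_k\le\ka^2\sum_{i+j+i'=k,\ j<k}g_i\ell_jg_{i'} .
\]
Also $h_k\le\sum_{i+j+i'=k}g_i\ell_jg_{i'}$ for $0\le k\le K$.

Put $x=c_*/\tau$, and let $\bar a_p=\sum_{k=1}^pa_kx^k$, $\bar g_p=\sum_{k=1}^pg_kx^k$ and $\bar\ell_p=\sum_{k=0}^p\ell_kx^k$. Then
\[
\bar a_p\le c_*\bar\ell_{p-1},\qquad\bar g_p\le\ka\bar a_p(\ka+\bar g_p),\qquad\bar\ell_p\le\ka^2+\ka^2(2\ka\bar g_p+\bar g_p^2)\bar\ell_{p-1}.
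\]
For $c_*$ small, $\bar\ell_{p-1}\le2\ka^2$ implies $\bar a_p\le2\ka^2c_*$, then $\bar g_p\le4\ka^4c_*$, and then $\bar\ell_p\le2\ka^2$. By induction,
\begin{equation}\label{geom}
a_k,\,g_k\le(C\tau)^k\quad(1\le k\le K),\qquad\ell_k,\,h_k\le C(C\tau)^k\quad(0\le k\le K).
\end{equation}

Applying (iv) to the entries of $v^T\bO_k$ and $v^T\bS_k$ gives $\|\bO_k\|_\row,\|\bS_k\|_\row\le(C\tau)^k$ for $k\ge1$. So $\|\bO^*-\Om\|_\row\le C\tau$, and $\bO^*\in\cD$.

By (ii) and (\ref{leib}), the products $\bO_k*\bS_l$ with $k+l\le K$ sum to $I$. Bounding the others by (\ref{prod}),
\[
\|\bO^**\bS^*-I\|_F\le\sqrt d\,(C\tau)^{K+1}\le C\nu^{-1/2},
\]
because $(C\tau)^K\le1/d$ and $\tau\le C\sqrt{d/\nu}$. Lemma \ref{contr} now gives the inequality in (\ref{or1}).

\emph{Step 3: entries.} Fix a position $e$ and a degree $1\le k\le K$. For $|J|=k$ and $b=\max J$, write $(\Si_J)_e=\langle B_J,\zeta_b\rangle$. Here $B_J\in V_E$ depends only on earlier batches, and $\|B_J\|_F\le(k-1)!\,h_{k-1}$. Let $U_J=\langle B_J,\zeta_b\rangle/\|B_J\|_F$, with $0/0=0$.

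By Lemma \ref{noise}(a), $\exp(c\nu\min\{U_J^2,1\})$ has conditional expectation at most $2$ given the earlier batches. By Jensen's inequality the same holds for $\exp(c\nu\bar U_b)$, where $\bar U_b$ is the average of $\min\{U_J^2,1\}$ over the $J$ with $\max J=b$. Conditioning successively, we get
\[
c\nu\sum_b\bar U_b\le m+t\quad\text{with probability at least }1-e^{-t}.
\]
Lemma \ref{noise}(a) also shows that all $|U_J|\le1$, except with probability $2^{m+1}e^{-c\nu}\le d^{-10}$.

At most a fraction $k/m$ of the sets $J$ have a given maximum. Since $t\le Cm$, we obtain $\avg_JU_J^2\le Ck/\nu$. By (iv) and (\ref{geom}),
\[
|(\bS_k)_e|\le\frac{8^k}{k}h_{k-1}\sqrt{Ck/\nu}\le C(C\tau)^{k-1}\nu^{-1/2}.
\]
The same argument applies to $\bO_k$, with $\ell_{k-1}$ in place of $h_{k-1}$, and to $\sum_bw_b\zeta_b$. A union bound over $e$ and $k$, followed by summation over $k$, proves (\ref{or2}).\qed

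\pf{Theorems \ref{main} and \ref{comp}}
Put $\nu=N/(4m)$, so that $\nu^{-1/2}\le Cr$. Since $s\le\ka^2/\alpha^2$, the hypotheses give $\nu\ge C(s+\log d)$, with $C$ as large as we wish when $C_2$ is large. By Chernoff's inequality, every pair in $O$ occurs at least $2\nu$ times in every batch, except with probability $md^2e^{-\nu/2}\le d^{-2}$. Condition on such a split. Lemma \ref{oracle} applies to the data of either theorem.

Let $B^{(b)}=\E S^{(b)}-P_O\Si$ and $\bB=\sum_bw_bB^{(b)}$. Because $\sum_bw_b=1$,
\[
\bZ=P_O\Si+\sum_bw_b\zeta_b+\bB .
\]
We claim that
\begin{equation}\label{bias}
\|\bB\|_\infty+\|P_E\bB\|_F\le Cr .
\end{equation}
In Theorem \ref{main}, $\bB=0$. In Theorem \ref{comp}, with $A=A_i'$, the covariance of $X_i'$ is $\Si_{AA}-v_i{\bf 1}^T-{\bf 1}v_i^T$, where
\[
v_i=\frac{\Si_{AA}{\bf 1}}{|A|}-\frac{{\bf 1}^T\Si_{AA}{\bf 1}}{2|A|^2}{\bf 1},\qquad\|v_i\|\le\frac{2\ka}{\sqrt R}.
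\]
So $-B^{(b)}_{jk}$ is an average of $v_{ij}+v_{ik}$ over at least $\nu$ members of batch $b$. If that batch has $n_b$ members, it follows that $\|B^{(b)}\|_\infty\le C/\sqrt R$ and $\|P_EB^{(b)}\|_F^2\le Csn_b/(\nu R)$. Now (iv) with $k=1$ and $\sum_bn_b\le n$ give (\ref{bias}).

Define $\bU=\bO^*+\eta P_{O\setminus E}(\bS^*-\bZ)$. By (\ref{or2}) and (\ref{bias}), its entries have size at most $Cr$ off $E$ and at least $\alpha-Cr$ on $E$. For large $C_1$ and $C_2$, these bounds are respectively below $\la$ and above $\la(1+\gamma)/\gamma$. Hence $\psi(\bU)=\bO^*$. By (\ref{or1}),
\[
\cG(\bO^*)-\bU=\eta P_O\{\inv(\bO^*)-\bS^*\}-\eta P_E\bB ,
\]
which has Frobenius norm at most $Cr$. Lemma \ref{contr} therefore gives
\[
\|\bT^{l+1}-\bO^*\|_F\le(1-\gamma)\|\bT^l-\bO^*\|_F+Cr .
\]

The initial error is at most $C\sqrt d$, so the error is at most $Cr$ for $l\ge L-1$. With (\ref{or2}) this gives $\|\hat\Om-\Om\|_\infty\le C_3r<\alpha$, which fixes the signs on $E$. Finally $\|\cG(\bT^{L-1})-\bU\|_F\le Cr$. The entries of $\cG(\bT^{L-1})$ off $E$ are thus at most $Cr\le\la$, and $\psi$ sets them to zero.\qed

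\pf{Theorem \ref{lower}}
Constants in this proof and the next depend on $\ep$. Fix an even $q\ge26$ with $\log4/\log q\le\ep$. Consider the $q$-ary tree with root $o$ and depth $h$, where $h$ is the largest integer with $3q^h\le d$.

\emph{Step 1: an amplifier.} With indices running over the vertices, let
\[
A=I+\sum_va_va_v^T,\qquad a_v=q^{1/4}e_v+\sum_{v'\text{ child of }v}e_{v'} .
\]
Its diagonal entries are $2+\sqrt q$, except for $1+\sqrt q$ at the root. Its other nonzero entries are $q^{1/4}$ between parent and child, and $1$ between siblings. Let $g_0=\min\{1,cd^{1/2-\ep}/n\}$, and define $g_1,g_2,\dots$ by
\begin{equation}\label{rec}
(1+\sqrt q)^2g_0+q^{3/2}g_1=0,\qquad\sqrt q\,g_{k-1}+(2q+4\sqrt q+3)g_k+q^{3/2}g_{k+1}=0 .
\end{equation}
The numbers $y_k=q^{k/2}g_k$ satisfy $|y_1|\le4g_0$ and $|y_{k+1}|\le3|y_k|+|y_{k-1}|$. So $|g_k|\le(4/\sqrt q)^kg_0$.

Let $D$ be diagonal, with entry $g_k$ at depth $k$. The left sides of (\ref{rec}) are the diagonal entries of $ADA$ at the internal vertices, so those entries vanish. At each leaf the diagonal entry is $\varrho=-q^{3/2}g_{h+1}$. For a grandchild $o'$ of the root, $(ADA)_{oo'}=\sqrt q\,g_1$. Thus
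\begin{equation}\label{amp}
|\varrho|\le Cg_0d^{-1/2+\ep},\qquad|(ADA)_{oo'}|\ge g_0 .
\end{equation}

Let $X$ and $\xi$ be independent ${\cal N}(0,A^{-1})$ vectors. For $\sigma=\pm1$ put $Y=\sigma DAX+\xi$. The covariance and precision matrices of $(X,Y)$ are
\begin{equation}\label{XY}
\begin{pmatrix}A^{-1}&\sigma D\\\sigma D&A^{-1}+DAD\end{pmatrix},\qquad
\begin{pmatrix}A+ADADA&-\sigma ADA\\-\sigma ADA&A\end{pmatrix}.
\end{equation}
Make $X_v$ and $Y_v$ competitors. The covariance depends on $\sigma$ only at competing pairs. The precision matrix vanishes at these pairs, except at the leaves.

\emph{Step 2: cancelling the leaf entries by hidden weak edges.} Split the leaves into $p=q^h/2$ pairs of siblings $\{v,v'\}$. Let $f_1,\dots,f_p$ be the corresponding vectors $(e_v-e_{v'})/\sqrt2$. They are orthonormal, with $Af_l=(1+\sqrt q)f_l$ and $Df_l=g_hf_l$. So the variables
\[
W_l=f_l^TX+\sigma\,{\rm sign}(\varrho)f_l^TY
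\]
are independent, with a common bounded variance that does not depend on $\sigma$.

For a permutation $\pi$, add taxa $Z_l=\sqrt{2|\varrho|}\,W_{\pi(l)}+\xi_l'$, with independent standard normal $\xi'_l$. Pad to dimension $d$ with independent standard normals. This adds $2\sigma\varrho\sum_lf_lf_l^T$ to the off-diagonal block of the precision matrix in (\ref{XY}), which cancels the entries at the leaves. There are no edges among the added taxa.

The resulting matrix $\Om^{\sigma,\pi}$ therefore vanishes at all competing pairs. Its rows have boundedly many nonzero entries. Its eigenvalues are bounded above and below, because the vector is a unit block triangular transform, with bounded blocks, of independent well conditioned Gaussians. Its $(X_o,Y_{o'})$ entry is $-\sigma(ADA)_{oo'}$.

\emph{Step 3: the weak edges cannot be detected.} Let $P_\sigma$ be the law of $n$ complete specimens, averaged over uniform $\pi$. Let $Q_\sigma$ be the law obtained by making $Z$ independent of $(X,Y)$, with the same marginals. By (\ref{XY}), the \emph{observed} data have the same law under $Q_+$ and $Q_-$.

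We bound $\chi^2(P_\sigma,Q_\sigma)$ as in the detection of correlated databases [Elimelech and Huleihel, 2023]. Let $\rho$ be the correlation of $Z_l$ and $W_{\pi(l)}$. By (\ref{amp}), $n\rho^2\le Cc$. For one specimen and standardized variables, Mehler's formula expresses the likelihood ratio as
\[
\sum_{k\in\mathbb N^p}\ \prod_l\rho^{k_l}H_{k_l}(Z_l)H_{k_l}(W_{\pi(l)}),
\]
where the $H_k$ are the orthonormal Hermite polynomials. In the inner product of the ratios for $\pi$ and $\pi'$, only those $k$ survive that are constant on the cycles of $\pi^{-1}\pi'$.

Let $c_j$ be the number of $j$-cycles of a uniform permutation, and put $x_j=(1-\rho^{2j})^{-n}-1\le2n\rho^{2j}$. Then
\[
1+\chi^2(P_\sigma,Q_\sigma)=\E\prod_j(1+x_j)^{c_j}\le\exp\Big(\sum_j\frac{x_j}j\Big)\le e^{4n\rho^2}.
\]
Here we used the classical bound $\E\prod_j\binom{c_j}{k_j}\le\prod_j(j^{k_j}k_j!)^{-1}$.

For small $c$, each $P_\sigma$ is within $1/6$ of $Q_\sigma$ in total variation. The two laws of the observed data are then within $1/3$ of each other, so every test of $\sigma$ has average error at least $1/3$. By (\ref{amp}), an estimate with error below $g_0$ determines $\sigma$.\qed

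\pf{Proposition \ref{barrier}}
Take (\ref{XY}) with $g_0=1$, and write $T=(X,Y)$. The two precision matrices have the same graph. For each edge $e=\{j,k\}$ of this graph, add a taxon $T_j+c_eT_k+\xi_e$ with independent standard normal noise. This adds $c_e$ to $\omega_{jk}$ and creates two edges of weights $-1$ and $-c_e$.

For $e=\{X_o,Y_{o'}\}$ take $c_e=(ADA)_{oo'}$, so that this edge disappears for $\sigma=1$ and doubles for $\sigma=-1$. For all other edges take $c_e$ to be a large constant. All nonzero entries now have size at least one. Choose the depth $h$ as large as the dimension permits, so that $q^h\asymp d$, and pad as before.

Remove a pair from $O$ if, for some internal vertex $v$, one member is $X_v$ or is defined using $X_v$, while the other is $Y_v$ or is defined using $Y_v$. This refers only to the definitions of the added taxa. Boundedly many pairs per row are removed. None of them is an edge or lies on the diagonal, because $\{X_v,Y_v\}$ is not an edge. On $O$ the covariances differ only through the leaf entries of $D$, hence by at most $C|g_h|\le Cd^{-1/2+\ep}$.\qed

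\pf{Theorem \ref{upper}}
Let $M=\lceil\log_2(dN)\rceil$ and $\la=C_0M/\sqrt N$, with $C_0$ large. Let $p$ be a constant chosen below. We may assume $(4s)^{p+1}\la\le1/\ka$, since otherwise $\tilde\Om=I$ satisfies the bound.

Send each specimen to a final batch with probability $1/2$, and otherwise to one of $M+1$ small batches uniformly. By Chernoff's inequality, Lemma \ref{noise}(a) applies with $\nu\ge cN/M$ to the small batches and with $\nu\ge cN$ to the final one. Reserve one small batch, whose estimate $S^{(0)}$ satisfies $\|S^{(0)}-P_O\Si\|_\infty\le\la$. The failure probabilities here and below sum to at most $1/d$.

Call a symmetric matrix $\Theta$ a $(t,\rho)$-approximation if $\Theta=\Om+\Xi+\Xi'$, with symmetric terms satisfying $\|\Xi\|_\infty\le t$ and $\|\Xi'\|_F\le\rho$. Suppose $\la\le t\le(4s)^p\la$. Soft threshold $\Theta$ at level $t$, clip its eigenvalues to $[1/(2\ka),2\ka]$, and call the result $\Gamma$. Both operations are nonexpansive, so comparison with $\Om+\Xi$ gives
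\[
\Gamma-\Om=\Delta=\Delta_1+\Delta_2,\qquad\Delta_1\in V_E,\quad\|\Delta_1\|_\infty\le2t,\quad\|\Delta_2\|_F\le\rho .
\]
Here clipping fixes $\Om+\Delta_1$, because $\|\Delta_1\|_2\le2st\le1/(2\ka)$. We use two updates of $\Theta$.

The \emph{gradient step} returns $P_O[\Gamma+\eta(\Gamma^{-1}-S^{(0)})]$. As in Lemma \ref{contr}, it is $(1-\eta^2)$-Lipschitz in $\Gamma$. At $\Gamma=\Om+\Delta_1$ its entrywise error is at most $2t+st+\la\le4st$. So it returns a $(4st,(1-\eta^2)\rho)$-approximation.

The \emph{Newton step} uses a fresh batch $S=P_O\Si+\zeta$. It returns $H_\Gamma^{-1}P_O(2\Gamma^{-1}-S)$, where $H_\Gamma z=P_O(\Gamma^{-1}z\Gamma^{-1})$ on $V_O$ and $\|H_\Gamma^{-1}\|\le4\ka^2$. Since $\Om\in V_O$, its error is exactly
\[
-H_\Gamma^{-1}\zeta-H_\Gamma^{-1}P_O(\Gamma^{-1}\Delta\Si\Delta\Gamma^{-1}).
\]
By Lemma \ref{noise}(a), applied given $\Gamma$, the entries of the first term are at most $\la$. For the final batch they are at most $C\sqrt{\log d/N}$. For the second term, write $\Delta\Si\Delta=\Delta_1\Si\Delta_1+\Delta_1\Si\Delta_2+\Delta_2\Si\Delta$. Since $\|\Delta\|_2\le C$, this term has Frobenius norm at most $C'(\sqrt d\,s^2t^2+\rho)$.

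Choose $p$ with $C'(1-\eta^2)^p\le1/2$. A round of $p$ gradient steps followed by one Newton step turns a $(\la,\rho)$-approximation into a $(\la,\rho/2+\rho_*)$-approximation, where $\rho_*=C'\sqrt d\,(4s)^{2p+2}\la^2$. Start from $I$, for which $\rho\le\ka\sqrt d$. After $M$ rounds $\rho\le C\rho_*$. One more round, with the final batch, gives entrywise error at most $C\sqrt{\log d/N}+C\rho_*$.\qed

\section*{References}
\begin{enumerate}\itemsep-2pt
\item Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. {\it Ann. Probab.} {\bf44}, 2479--2506.
\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. {\it J. Amer. Statist. Assoc.} {\bf106}, 594--607.
\item Cao, Y., Lin, W. and Li, H. (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. {\it J. Amer. Statist. Assoc.} {\bf114}, 759--772.
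\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Dempster, A. P. (1972). Covariance selection. {\it Biometrics} {\bf28}, 157--175.
\item Elimelech, D. and Huleihel, W. (2023). Phase transitions in the detection of correlated databases. {\it Proc. ICML}.
\item Filmus, Y. (2016). An orthogonal basis for functions over a slice of the Boolean hypercube. {\it Electron. J. Combin.} {\bf23}.
\item Gao, H.-Y. and Bruce, A. G. (1997). WaveShrink with firm shrinkage. {\it Statist. Sinica} {\bf7}, 855--874.
\item Kaul, A., Davidov, O. and Peddada, S. D. (2016). Analysis of high dimensional compositional data containing structural zeros with applications to microbiome data. arXiv:1605.06193.
\item Keret, N., Taeb, A. and Shojaie, A. (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.
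\item Kolar, M. and Xing, E. P. (2012). Estimating sparse precision matrices from data with missing values. {\it Proc. ICML}.
\item Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
\item Koutis, I. (2008). Faster algebraic algorithms for path and packing problems. {\it Proc. ICALP}.
\item Loh, P. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. {\it Ann. Statist.} {\bf40}, 1637--1664.
\item Loh, P. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. {\it Ann. Statist.} {\bf45}, 2455--2482.
\item Park, S., Wang, X. and Lim, J. (2020). Estimating high-dimensional covariance and precision matrices under general missing dependence. arXiv:2006.04632.
\item Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. {\it Electron. J. Stat.} {\bf5}, 935--980.
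\item Rothman, A., Bickel, P., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. {\it Electron. J. Stat.} {\bf2}, 494--515.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electron. Commun. Probab.} {\bf18}.
\item Vinci, G., Dasarathy, G. and Allen, G. I. (2019). Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573.
\item Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. {\it Proc. IEEE ISIT}.
\item Zhang, S., Wang, H. and Lin, W. (2023). CARE: large precision matrix estimation for compositional data. arXiv:2309.06985.
\item Zheng, L. and Allen, G. I. (2022). Graphical model inference with erosely measured data. arXiv:2210.11625.
\end{enumerate}
\end{document}
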